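# The Exact Minimax Risk of Kernel Operator Learning and the Price of Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression between function spaces underlies learned PDE solvers, functional data analysis and conditional mean embeddings. Jin, Lu, Blanchet and Ying found the rate for learning a linear operator between two Sobolev reproducing kernel Hilbert spaces, up to logarithms and in part of the parameter range. We determine the minimax rate for all parameters, without logarithms. In a range strictly containing the one in which they claim optimality, we also determine the leading constant. When the output space sets the rate, this constant differs from Pinsker's, and unknown smoothness necessarily costs a power of $\log N$. We compute this cost with its constant and give a data-driven multilevel estimator that attains the optimal adaptive rate.

## 1 Introduction

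In many learning problems both the input and the response are functions. Jin, Lu, Blanchet and Ying [13] studied the linear case, with smoothness measured on both sides. The operator has input smoothness $\beta$ and output index $\gamma$, and the loss has indices $\beta',\gamma'$. The input law has capacity $p$ and embedding index $\alpha$. Put

$$a=\frac{\beta-\beta'}{\beta+p},\qquad b=\frac{\gamma'-\gamma}{1-\gamma},\qquad c=\frac{\beta-\beta'}{\alpha}.$$

From $N$ samples, their estimator reaches squared error $(N/\log N)^{-\min\{a,b,c\}}\log^2N$. They show that this is optimal up to logarithms when $\alpha\le\beta$, and leave $\alpha>\beta$ open. Their estimator must be given $\beta$ and $\gamma$.

We show that the minimax risk has exact order $N^{-\min\{a,b,c\}}$. Whenever $\min\{a,b\}<c$, and so whenever $\alpha<\beta+p$, we find it up to a factor $1+o(1)$.

We then withhold $\beta$ and $\gamma$ from the estimator. The best possible rate becomes

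$$N^{-\min\{a,c\}}+(\log N/N)^b .$$

So adaptation costs nothing in rate when the input space is the bottleneck, and costs $(\log N)^b$ when the output space is.

### 1.1 Related Work

**Learning with kernels.** For scalar responses, Fischer and Steinwart [10] obtain the rate $N^{-a}$ when $\alpha<\beta+p$, and $N^{-c}$ up to logarithms otherwise. Zhang, Li and Lin [23] remove the boundedness of the target. Li, Meunier, Mollenhauer and Gretton [16] treat Hilbert-valued responses. The lower bounds in these two papers have exponent $a$ and concern classes without a uniform bound on the target. None of these works weights the output modes, so $b$ does not occur.

**Linear operator learning.** Chen and Sanz-Alonso [8] find two-sided minimax rates for Gaussian inputs under operator-norm loss, and Chen, Li and Sanz-Alonso [9] attain them adaptively. Both results hold up to logarithms, and their model differs from ours. Chagny, Meynaoui and Roche [7] study adaptive prediction with functional responses.

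**Exact constants and adaptation.** Our filter and prior extend those of Pinsker [21], and the use of the van Trees inequality follows Belitser and Levit [2]. Pinsker constants are known in scalar functional regression [18] and in high-dimensional kernel regression [17]. Logarithmic costs of adaptation are known for pointwise estimation [15, 4]. The closest phenomenon to ours occurs in severely ill-posed inverse problems [5].

**Other ideas we use.** Shamir [22] used rare large inputs to prove lower bounds for linear predictors. Bagging is due to Breiman [3], and Larsen [14] showed that it removes a logarithm in PAC classification. Our stopping rule is a form of Morozov's discrepancy principle [19]; see [6] for kernel methods.

### 1.2 Contribution

- We find the exact asymptotic minimax risk when $\min\{a,b\}<c$, including the output-dominated case $b<a$ and the critical case $b=a$ (Theorems 1 and 2).
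- We close the gap of [13] for all parameters and remove every logarithm (Theorems 1 and 3).
- We find the optimal adaptive rate, and its exact constant in the output-dominated case (Theorems 5 and 6).

## 2 Problem Formulation

### 2.1 Preliminary

Let $\mathcal H_K,\mathcal H_L$ be separable real Hilbert spaces, and write $(y\otimes x)u=\langle u,x\rangle y$. The input law $P_K$ is unknown. Its covariance $C=\mathbb E\,u\otimes u$ has an orthonormal eigenbasis $(e_i)$ with eigenvalues $\mu_i$. On $\mathcal H_L$ we are given a covariance with orthonormal eigenbasis $(f_j)$ and eigenvalues $\rho_j$.

**Definition 1** ($(\beta,\gamma)$-norm [13]). For a linear operator $T$,

$$\|T\|_{\beta,\gamma}^2=\sum_{i,j}\mu_i^{1-\beta}\rho_j^{\gamma-1}\langle Te_i,f_j\rangle^2 .$$

Throughout, $0\le\beta'<\beta\le1$ and $0\le\gamma<\gamma'<1$. We abbreviate

$$d=\beta-\beta',\qquad \eta=\min\{a,b\},\qquad \nu=1/\eta-1,\qquad w_j=\rho_j^{\gamma-1},\qquad w_j'=\rho_j^{\gamma'-1}=w_j^{1-b}.$$

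### 2.2 Problem Formulation

We observe $N$ independent copies of $(u,v)$, where $v=\mathcal A_0u+\varepsilon$. If $\mathcal A_0$ is unbounded, $\mathcal A_0u$ is the mean-square limit of $\sum_i\langle u,e_i\rangle\mathcal A_0e_i$. As in [13], an estimator returns a linear operator $\hat{\mathcal A}$. Its risk is $\mathbb E\|\hat{\mathcal A}-\mathcal A_0\|_{\beta',\gamma'}^2$.

**Assumption 1** (Capacity). The positive nonincreasing sequences $(\mu_i)$ and $(\rho_j)$ are fixed. They satisfy $\mu_i\sim i^{-1/p}$, $\rho_1=1$ and $\rho_j\sim\mathrm{const}\cdot j^{-1/q}$, with $p,q\in(0,1)$. The two normalizations can be arranged by rescaling.

**Assumption 2** (Embedding). For some $\alpha\in(p,1]$, almost surely $\sum_i\mu_i^{\alpha-1}\langle u,e_i\rangle^2\le A_1^2$. This forces $A_1^2\ge\sum_i\mu_i^\alpha$, and we take the latter inequality to be strict.

**Assumption 3** (Noise). $\mathbb E[\varepsilon\mid u]=0$ and $\mathbb E[\varepsilon\otimes\varepsilon\mid u]\preceq V$, for some unknown $V$ with $\operatorname{tr}V\le\sigma^2$.

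**Assumption 4** (Source). $\|\mathcal A_0\|_{\beta,\gamma}\le B$.

**Assumption 5** (Tails; used only in Section 5). $\mathbb E[\exp(\|\varepsilon\|/R)\mid u]\le2$, where $R\ge2\sigma$.

Let $\mathfrak M$ be the class of models satisfying Assumptions 1–4. Let $\mathfrak M_0$ be the subclass in which the noise is Gaussian and independent of $u$, and $\|\mathcal A_0u\|\le A_2$ almost surely, for a fixed $A_2>0$. We write $\mathfrak R_N(\cdot)$ for the minimax risk over a class. All statements are for large $N$. Implied constants and $o(1)$ terms are uniform over the class.

**Remark 1.** Besides boundedness of $\mathcal A_0u$, [13] assumes $\mathbb E[(\varepsilon\otimes\varepsilon)^k\mid u]\preceq\frac12(2k)!R_0^{2k-2}V$. We read this as including $k=1$, which their variance bound uses. It implies Assumptions 3 and 5, and Gaussian noise satisfies it when $R_0\ge\sigma$. They also take $\alpha$ minimal, which is true of the input laws constructed in Appendix A. Our results therefore apply to their class.

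### 2.3 Example

For the conditional mean embedding, $u=k(x,\cdot)$ and $v=\ell(y,\cdot)$. Suppose that $\ell$ is bounded and that the conditional densities of $y$ with respect to a probability measure $Q$ are at most $M$. Then Assumptions 3 and 5 hold, with $V=M\int\ell(y,\cdot)\otimes\ell(y,\cdot)\,dQ(y)$.

## 3 Information Theoretic Lower Bound

For $z>0$ put

$$h_i(z)=\Big(1-\sqrt{z/\mu_i^d}\Big)_+,\qquad \Phi(z)=\sum_i\mu_i^{-\beta'}h_i(z)^2 .$$

Define

$$\kappa=\begin{cases}\kappa_0:=\dfrac{p\,d^2}{(p+\beta')(p+\beta)(2p+\beta+\beta')},&a<b,\\[2mm] \sup_{z>0}z^\nu\Phi(z),&b\le a,\end{cases}
\qquad
\mathcal P_N=\Big(\frac{B^2}{1-\eta}\Big)^{1-\eta}\Big(\frac{\kappa\sigma^2}{\eta N}\Big)^{\eta}.$$

**Theorem 1.**

(i) If $\eta<c$, then $\mathfrak R_N(\mathfrak M_0)\ge(1-o(1))\mathcal P_N$. If $b<a$ or $\alpha<\beta$, this bound holds for each single admissible $P_K$, even when $P_K$ is known.

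(ii) For all parameters, $\mathfrak R_N(\mathfrak M_0)\gtrsim N^{-c}$.

**Remark 2.** For $a<b$ the constant is Pinsker's and depends only on the tail of $(\mu_i)$. For $b<a$ the supremum is attained at some $z>0$, so $\kappa$ is a finite sum over the leading eigenvalues. The least favourable noise is then spread over a narrow band of high output frequencies. Part (ii) uses two different input laws, so it relies on $P_K$ being unknown.

## 4 On the Shape of Regularization

### 4.1 Intuitive Explanation

Suppose that the coefficient with indices $(i,j)$ is shrunk by a factor $h_{ij}$. The worst squared bias is $B^2\max_{i,j}(1-h_{ij})^2\mu_i^dw_j^{-b}$. Since only the trace of $V$ is bounded, the worst variance is a maximum over output modes:

$$\frac{\sigma^2}{N}\max_jw_j'\sum_i\mu_i^{-\beta'}h_{ij}^2 .$$

The smallest weights with squared bias $B^2t$ are $h_i(tw_j^b)$. They vanish on the bias contour of [13] and rise continuously below it. Optimizing $t$ gives $\mathcal P_N$. The difficulty is that the filter has to use the empirical covariance, while both norms are defined by $C$.

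### 4.2 The Sharp Filter

From $n$ observations form

$$\hat C=\frac1n\sum_ku_k\otimes u_k=\sum_i\hat\mu_i\,\hat e_i\otimes\hat e_i,\qquad\hat\mu_1\ge\hat\mu_2\ge\cdots.$$

For $\hat\mu_i>0$ put

$$\phi_i(k)=\hat\mu_i^{-1/2}\langle u_k,\hat e_i\rangle,\qquad Y_{ij}=\frac1n\sum_k\phi_i(k)\langle v_k,f_j\rangle .$$

A *spectral estimator with floor $\Lambda$* has the form

$$\hat{\mathcal A}=\sum_{i:\hat\mu_i>\Lambda}\sum_jh_{ij}\,\hat\mu_i^{-1/2}Y_{ij}\;f_j\otimes\hat e_i,\qquad h_{ij}\in[0,1].\tag{1}$$

Let $\hat{\mathcal A}_t$ be given by the weights $h_{ij}=\big(1-\sqrt{tw_j^b/\hat\mu_i^d}\big)_+$. It has the form (1) for every $\Lambda\le t^{1/d}$.

**Theorem 2.** Suppose $\eta<c$. Take $n=N$ and $t_N=(\nu\kappa\sigma^2/(B^2N))^\eta$. Then the risk of $\hat{\mathcal A}_{t_N}$ on $\mathfrak M$ is at most $(1+o(1))\mathcal P_N$.

No eigenvalue gaps, bound on $\mathcal A_0u$ or higher noise moments are needed.

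### 4.3 Regularization via Bagging

When $\eta\ge c$, regularization must take place at the scale $N^{-1/\alpha}$. At that scale $\hat C$ need not approximate $C$ in every direction. Averaging repairs this. The *bagged* version of an estimator is its average over all subsamples of size $n=\lfloor N/4\rfloor$. Averaging over $\lceil N^{1/\alpha}\rceil$ random subsamples gives the same rates.

**Theorem 3.** For all parameters, the bagged version of $\hat{\mathcal A}_t$ with $t=N^{-\min\{a,b,c\}}$ has risk $O(t)$ on $\mathfrak M$.

Theorems 1–3 combine as follows.

**Corollary 4.** On every class between $\mathfrak M_0$ and $\mathfrak M$,

$$\mathfrak R_N\asymp N^{-\min\left\{\frac{\beta-\beta'}{\max\{\alpha,\beta+p\}},\ \frac{\gamma'-\gamma}{1-\gamma}\right\}},\qquad\text{and}\qquad \mathfrak R_N\sim\mathcal P_N\ \text{ if }\eta<c .$$

## 5 Adaptive Multilevel Kernel Operator Learning

The multilevel estimator of [13] learns a staircase of coefficients that is fixed in advance. We choose the staircase from the data.

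Let $J_N=\max\{j:w_j'\le N\}$. For $l\ge0$ put $x_l=2^l\Lambda$ and

$$I_l=\{i:x_l<\hat\mu_i\le2x_l\},\qquad \chi_l=\max_k\frac1n\sum_{i\in I_l}\phi_i(k)^2,\qquad \Delta_l^2=\frac Dn\big(|I_l|+\log N+\chi_l\log^4N\big).$$

Here $D=D(\alpha,\sigma,R)$ is a large constant. On level $l$ we stop once the remaining energy is compatible with noise:

$$\hat J_l=\min\Big\{J\ge0:\sum_{i\in I_l}\sum_{J<j\le J_N}Y_{ij}^2\le4\Delta_l^2\Big\},\qquad h_{ij}=\mathbf 1\{j\le\hat J_l\}\quad(i\in I_l).\tag{2}$$

This rule does not use $\beta,\gamma,B,p$ or $\beta'$.

**Theorem 5.** Under Assumptions 1–5, the bagged version of (1)–(2) with $\Lambda=N^{-1/\alpha}$ has risk

$$O\big(N^{-\min\{a,c\}}+(\log N/N)^b\big).$$

The logarithm is unavoidable. For $s>b$ define

$$\mathcal Q_N=\mu_1^{\,d-b\beta}B^{2(1-b)}\Big(\frac{2(s-b)\sigma^2\log N}{N}\Big)^b .$$

**Theorem 6.** Fix $s\in(0,1]$.

(i) Suppose that an estimator has risk at most $N^{-s+o(1)}$, uniformly over the models of $\mathfrak M_0$ with $\mathcal A_0=0$. If $b<s$, its maximal risk on $\mathfrak M_0$ is at least $(1-o(1))\mathcal Q_N$. This remains true if $P_K$ is fixed and known.

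(ii) For each $\delta\in(0,1)$ there is an estimator, independent of $\beta,\gamma,B$, with the following properties under Assumptions 1–5. Its risk at $\mathcal A_0=0$ is $O(N^{-s})$. On every class with $b<\min\{a,c,s\}$, its risk is at most $((1+\delta)^6+o(1))\mathcal Q_N$.

**Remark 3.** Suppose that $b\le\min\{a,c\}$, $\beta<1$ and $\gamma>0$. Raising $\beta$ and lowering $\gamma$ gives a class with minimax exponent $s>b$. An estimator within logarithms of optimal on that class satisfies the hypothesis of (i). It therefore has risk $\gtrsim(\log N/N)^b$ on the original class. In this sense the rate of Theorem 5 is optimal.

## 6 Conclusion and Discussion

We have found the minimax rate of kernel operator learning for all parameters, its constant for $\eta<c$, and the cost of unknown smoothness. That cost arises because the noise may concentrate on a single output mode, where it does not average out.

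We do not determine the minimax constant for $\eta\ge c$, or the adaptive constant outside the output-dominated case. Our adaptive estimators use $\alpha,\sigma,R$. Our bounds are in expectation. By Markov's inequality the rates hold at each fixed confidence level, but we do not prove exponential deviation bounds of the kind stated in [13].

## References

1. R. Adamczak. A tail inequality for suprema of unbounded empirical processes with applications to Markov chains. *Electron. J. Probab.*, 2008.
2. E. Belitser, B. Levit. On minimax filtering over ellipsoids. *Math. Methods Statist.*, 1995.
3. L. Breiman. Bagging predictors. *Mach. Learn.*, 1996.
4. L. Brown, M. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.*, 1996.
5. L. Cavalier, Y. Golubev, O. Lepski, A. Tsybakov. Block thresholding and sharp adaptive estimation in severely ill-posed inverse problems. *Theory Probab. Appl.*, 2004.
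6. A. Celisse, M. Wahl. Analyzing the discrepancy principle for kernelized spectral filter learning algorithms. arXiv:2004.08436.
7. G. Chagny, A. Meynaoui, A. Roche. Adaptive nonparametric estimation in the functional linear model with functional output. arXiv:2203.00518.
8. J. Chen, D. Sanz-Alonso. Optimal multiscale learning of linear operators. arXiv:2606.16913.
9. J. Chen, W. Li, D. Sanz-Alonso. Adaptive Bayesian learning of linear operators. arXiv:2612.14302.
10. S. Fischer, I. Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. *JMLR*, 2020.
11. R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
12. W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
13. J. Jin, Y. Lu, J. Blanchet, L. Ying. Minimax optimal kernel operator learning via multilevel training. arXiv:2209.14430.
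14. K. G. Larsen. Bagging is an optimal PAC learner. *COLT*, 2023.
15. O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 1990.
16. Z. Li, D. Meunier, M. Mollenhauer, A. Gretton. Towards optimal Sobolev norm rates for the vector-valued regularized least-squares algorithm. *JMLR*, 2024.
17. W. Lu, J. Ding, H. Zhang, Q. Lin. On the Pinsker bound of inner product kernel regression in large dimensions. arXiv:2409.00915.
18. A. Meister. Asymptotic equivalence of functional linear regression and a white noise inverse problem. *Ann. Statist.*, 2011.
19. V. Morozov. On the solution of functional equations by the method of regularization. *Soviet Math. Dokl.*, 1966.
20. J. Mourtada, L. Rosasco. An elementary analysis of ridge regression with random design. *C. R. Math.*, 2022.
21. M. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.*, 1980.
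22. O. Shamir. The sample complexity of learning linear predictors with the squared loss. *JMLR*, 2015.
23. H. Zhang, Y. Li, Q. Lin. On the optimality of misspecified spectral algorithms. *JMLR*, 2024.

## Appendix A. Proof of the Lower Bound

### A.1 Tools

We use the van Trees inequality [11]. If a real parameter has a smooth compactly supported prior with Fisher information $\mathcal I_0$, and a regular model has constant Fisher information $\mathcal I$, then the Bayes squared error is at least $1/(\mathcal I+\mathcal I_0)$.

Put $\Psi(z)=\sum_i\mu_i^{-\beta'}h_i(z)(1-h_i(z))$. The function $\Phi$ is $C^1$, vanishes for $z\ge\mu_1^d$, and satisfies $-z\Phi'(z)=\Psi(z)$.

Let $\nu_a=1/a-1=(p+\beta')/d$. For bounded piecewise continuous $F$ with $F(0)=0$, Riemann summation gives

$$\lim_{z\to0}z^{\nu_a}\sum_i\mu_i^{-\beta'}F(h_i(z))=\frac{2p}d\int_0^1y^{2\nu_a-1}F(1-y)\,dy.\tag{3}$$

In particular, $z^{\nu_a}\Phi(z)\to\kappa_0$ and $z^{\nu_a}\Psi(z)\to\nu_a\kappa_0$. Since $\nu\ge\nu_a$, the function $z^\nu\Phi(z)$ is bounded, and $\kappa$ is finite. For $t=t_N$ we have

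$$\sigma^2\kappa t^{-\nu}/N=B^2t/\nu,\qquad \mathcal P_N=(1+1/\nu)B^2t.\tag{4}$$

Finally, put $\pi_i=\mu_i^\alpha/A_1^2$. Let $P^\circ$ give mass $\pi_i$ to $\sqrt{\mu_i/\pi_i}\,e_i$, and the remaining mass to $0$. This law satisfies Assumptions 1 and 2.

### A.2 Proof of Theorem 1(i)

Let $t=t_N$ and fix $\delta\in(0,1)$. We choose a fixed $\delta'>0$ and, depending on $N$, a number $z\ge t$ and finite sets $I,J$. Writing $h_i=h_i(z)$, they will satisfy:

- (a) $0<h_i\le1-\delta'$ on $I$, and $tw_j^b\sim z$ and $w_j'\sim(z/t)^\nu$ uniformly on $J$.
- (b) $z^\nu\sum_I\mu_i^{-\beta'}h_i(1-h_i)\le\nu\kappa+o(1)$ and $z^\nu\sum_I\mu_i^{-\beta'}h_i\ge(1-\delta)(1+\nu)\kappa$.
- (c) $\max_Iz^\nu\mu_i^{-\beta'}/|J|\to0$.

**Case 1: $b\le a$ and the supremum defining $\kappa$ is attained.** By (3) this covers $b<a$. Let $z$ be a maximizer and $I=\{i:h_i>0\}$. Let $j_0$ be the first index with $tw_{j_0}^b\ge z$, and let $J$ consist of the integers in $[j_0,j_0+\sqrt{j_0}]$. Then (a) and (c) hold. Stationarity gives $\Psi(z)=\nu\Phi(z)$, which yields (b).

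**Case 2: otherwise.** Then $\eta=a$ and $\kappa=\kappa_0$. Take $z=t$, $J=\{1\}$ and $I=\{i:0<h_i\le1-\delta'\}$, so (a) holds. For small $\delta'$, (b) follows from (3). For (c), note that $z^\nu\mu_i^{-\beta'}\le z^{p/d}$ on $I$.

**The prior.** Take Gaussian noise with covariance $\sigma^2|J|^{-1}\sum_Jf_j\otimes f_j$, and put $\sigma_N^2=\sigma^2/(N|J|)$. Let the $\zeta_{ij}$ be i.i.d. with a smooth compactly supported density, second moment $1$ and Fisher information at most $1+\delta$. A smoothly truncated and rescaled Gaussian has these properties. Set

$$\theta_{ij}=\varsigma_i\zeta_{ij},\qquad \varsigma_i^2=(1-\delta)\sigma_N^2\frac{h_i}{1-h_i},\qquad \mathcal A_\theta=\sum_{I\times J}\theta_{ij}\mu_i^{-1/2}f_j\otimes e_i .$$

**Source condition.** Put $\ell_{ij}=\mu_i^{-\beta'}w_j'$. By (a), $\mu_i^{-\beta}w_j\sim\ell_{ij}(1-h_i)^2/t$. Hence (4) gives $\|\mathcal A_\theta\|^2_{\beta,\gamma}=\sum m_{ij}\zeta_{ij}^2$, where

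$$m_{ij}\sim(1-\delta)\frac{B^2}{\nu\kappa|J|}\,z^\nu\mu_i^{-\beta'}h_i(1-h_i).$$

By (b) and (c), $\sum m_{ij}\le(1-\delta)B^2+o(1)$ and $\max m_{ij}\to0$. Chebyshev's inequality shows that Assumption 4 holds with prior probability $1-o(1)$.

**Boundedness.** We have $\theta_{ij}^2\lesssim\sigma_N^2$ and $\mu_i^d>t$ on $I$. Under $P^\circ$,

$$\|\mathcal A_\theta u\|^2\le\max_I\pi_i^{-1}\sum_j\theta_{ij}^2\lesssim t^{-1/c}/N,$$

which tends to zero if $\eta<c$. Under any admissible law, Cauchy–Schwarz gives $\|\mathcal A_\theta u\|^2\lesssim N^{-1}|I|\max_I\mu_i^{-\alpha}$. This tends to zero in Case 1. In Case 2 it is $O(N^{(\alpha-\beta)/(\beta+p)})$, which tends to zero if $\alpha<\beta$.

**Bayes risk.** Given $\hat{\mathcal A}$, let $\hat\theta_{ij}$ be $\sqrt{\mu_i}\langle\hat{\mathcal A}e_i,f_j\rangle$, clipped to the interval spanned by the support of $\theta_{ij}$. The loss is at least

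$$Z=\sum\ell_{ij}(\hat\theta_{ij}-\theta_{ij})^2.$$

By (a), (b) and (4), $Z\lesssim\sum\ell_{ij}\varsigma_i^2\lesssim\mathcal P_N$ surely. So parameters outside the class contribute $o(\mathcal P_N)$ to $\mathbb EZ$.

Given the other coordinates, the sample has Fisher information $\sigma_N^{-2}$ about $\theta_{ij}$. The van Trees inequality gives

$$\mathbb EZ\ge\frac{1-\delta}{1+\delta}\,\sigma_N^2\sum\ell_{ij}h_i\ge\Big(\frac{(1-\delta)^2}{1+\delta}-o(1)\Big)\mathcal P_N .$$

Let $\delta\to0$. ∎

### A.3 Proof of Theorem 1(ii)

Let $m$ be the first index with $\pi_m\le1/(2N)$. Put

$$\mu=\mu_m,\qquad\mu'=\mu_{2m},\qquad y_1=\sqrt\mu-\sqrt{\mu'},\qquad y_2=(\mu\mu')^{1/4}.$$

Then $\mu,\mu',y_1^2,y_2^2$ are all of order $N^{-1/\alpha}$.

Define $P_\pm$ as follows. Keep the atoms of $P^\circ$ along $e_i$ for $i\ne m,2m$. Give mass $\pi_m$ to the rare point $\pi_m^{-1/2}(y_1e_m\pm y_2e_{2m})$. Give the remaining mass $\pi_0\ge1-\sum_{i\ge1}\pi_i>0$ to $\pi_0^{-1/2}y_2e_m$.

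On the plane spanned by $e_m,e_{2m}$, the covariance $C_\pm$ has trace $y_1^2+2y_2^2=\mu+\mu'$ and determinant $y_2^4=\mu\mu'$. So its eigenvalues are the prescribed ones. An atom $u$ of mass at least $\pi_m$ in this plane satisfies

$$\langle u,C_\pm^{\alpha-1}u\rangle\le\mu^\alpha\langle u,C_\pm^{-1}u\rangle\le\mu^\alpha/\pi_m=A_1^2.$$

Thus both laws are admissible.

With $\tau=B\mu^{\beta/2-1}$, let

$$\mathcal A_\pm=\tau f_1\otimes(y_2e_m\mp y_1e_{2m}),$$

and use the same Gaussian noise in both models. Assumption 4 holds because $y_1^2+y_2^2\le\mu$. Each operator vanishes on every atom of its own law except $\pi_0^{-1/2}y_2e_m$. There the two operators take the same value, of norm $O(\mu^{\beta/2})$. So both models lie in $\mathfrak M_0$.

The two laws of the sample agree on the event that the rare point is not drawn, which has probability at least $1/2$. The loss is at least $\mu'^{\,1-\beta'}(\langle\hat{\mathcal A}e_{2m},f_1\rangle\pm\tau y_1)^2$. The average of the two risks is therefore at least $\frac12\mu'^{\,1-\beta'}\tau^2y_1^2\asymp N^{-c}$. ∎

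## Appendix B. Proof of the Upper Bound

We use that $x\mapsto x^r$ is operator monotone and operator concave for $0\le r\le1$. By Assumption 2, both $\|u\|^2$ and $\operatorname{tr}\hat C$ are at most $\bar\mu:=A_1^2\mu_1^{1-\alpha}$. Jensen's inequality gives, for $x>0$,

$$\mathbb E\,\#\{i:\hat\mu_i>x\}\le2\,\mathbb E\operatorname{tr}\hat C(\hat C+x)^{-1}\le2\operatorname{tr}C(C+x)^{-1}\lesssim x^{-p}.\tag{5}$$

### B.1 Decomposition of the error

Consider an estimator (1), and let $0<\lambda\le\Lambda\le1$. Put $\mathcal A_\Lambda=\mathcal A_0\mathbf 1(C>\Lambda)$, so that

$$\|\mathcal A_0-\mathcal A_\Lambda\|^2_{\beta',\gamma'}\le\Lambda^d\|\mathcal A_0\|^2_{\beta,\gamma}.\tag{6}$$

Splitting $v=\mathcal A_\Lambda u+(\mathcal A_0-\mathcal A_\Lambda)u+\varepsilon$ gives $Y=\vartheta+r+\xi$, where $\vartheta_{ij}=\sqrt{\hat\mu_i}\langle\mathcal A_\Lambda\hat e_i,f_j\rangle$. Write

$$g=\vartheta+r,\qquad |x|^2_{\beta,\gamma}=\sum_{\hat\mu_i>\Lambda}\sum_j\hat\mu_i^{-\beta}\rho_j^{\gamma-1}x_{ij}^2,\qquad \mathcal E=|hY-g|^2_{\beta',\gamma'},$$

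with entrywise products. Define also

$$\hat S=\sum_jw_j\big\|(\hat C+\lambda)^{\frac{1-\beta}2}\mathcal A_\Lambda^*f_j\big\|^2,\qquad \hat T=\frac{\Lambda^{-\beta}}n\sum_{k,j}w_j\langle(\mathcal A_0-\mathcal A_\Lambda)u_k,f_j\rangle^2 .$$

Operator concavity for $\hat S$, and a direct computation for $\hat T$, give

$$\mathbb E\hat S\le(1+\lambda/\Lambda)\|\mathcal A_0\|_{\beta,\gamma}^2,\qquad\mathbb E\hat T\le\|\mathcal A_0\|_{\beta,\gamma}^2.\tag{7}$$

The vectors $\phi_i/\sqrt n$ are orthonormal in $\mathbb R^n$. Using Bessel's inequality for $r$, we get

$$|\vartheta|^2_{\beta,\gamma}\le\hat S,\qquad|r|_{\beta,\gamma}^2\le\hat T,\qquad|r|^2_{\beta',\gamma'}\le\Lambda^d\hat T.\tag{8}$$

The empirical loss is

$$\hat{\mathcal L}=\sum_jw_j'\big\|(\hat C+\lambda)^{\frac{1-\beta'}2}(\hat{\mathcal A}-\mathcal A_\Lambda)^*f_j\big\|^2.$$

Expand it in an eigenbasis of $\hat C$. The modes with $\hat\mu_i\le\Lambda$ contribute at most $(2\Lambda)^d\hat S$. The others contribute at most $(1+\lambda/\Lambda)|hY-\vartheta|^2_{\beta',\gamma'}$. Hence

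$$\sqrt{\hat{\mathcal L}}\le\sqrt{1+\lambda/\Lambda}\,\Big(\sqrt{\mathcal E}+\sqrt{\Lambda^d\hat T}\Big)+\sqrt{2\Lambda^d\hat S}.\tag{9}$$

Since $C\preceq\mu_1$ and $\hat C+\lambda\succeq\lambda$, we also have the crude bound

$$\|\hat{\mathcal A}-\mathcal A_\Lambda\|^2_{\beta',\gamma'}\le(1+\mu_1/\lambda)\hat{\mathcal L}.\tag{10}$$

### B.2 From empirical error to risk

**Lemma 7.** Let $n=N$ and $\Lambda=(\log^8N/N)^{1/\alpha}$, and suppose that $h_{ij}=0$ for $j>J_N$. There is an event $\Omega$, determined by the inputs, on which $\hat\mu_i/\mu_i=1+o(1)$ uniformly over $\hat\mu_i>\Lambda$. Moreover,

$$\big(\mathbb E\|\hat{\mathcal A}-\mathcal A_0\|^2_{\beta',\gamma'}\big)^{1/2}\le(1+o(1))(\mathbb E\,\mathbf 1_\Omega\mathcal E)^{1/2}+O\big(\Lambda^{d/2}\|\mathcal A_0\|_{\beta,\gamma}+N^{-1}\big).$$

*Proof.* Take $\lambda=\Lambda/\log N$, and let $\Omega$ be the event

$$\Big(1-\frac1{\log N}\Big)(C+\lambda)\preceq\hat C+\lambda\preceq\Big(1+\frac1{\log N}\Big)(C+\lambda).$$

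The eigenvalue claim follows from the min–max principle. On $\Omega$, operator monotonicity gives $\|\hat{\mathcal A}-\mathcal A_\Lambda\|^2_{\beta',\gamma'}\le(1+o(1))\hat{\mathcal L}$. In view of (6), (7) and (9), it remains to treat $\Omega^c$.

Let $X_k=(C+\lambda)^{-1/2}(u_k\otimes u_k)(C+\lambda)^{-1/2}$. Then

$$\|X_k\|_{\rm HS}\le M:=A_1^2\lambda^{-\alpha}\lesssim N/\log^7N,\qquad\mathbb EX_k^2\preceq MC(C+\lambda)^{-1}.$$

Apply Fact 10 with $\tau=\log^2N$ to all inputs except the $k$th. The deviation is $O(\log^{-2}N)$, and restoring that input changes it by $O(M/N)$. Hence $\mathbb P(\Omega^c\mid u_k)\le2e^{-\log^2N}$ for every $k$. As $\hat T$ is an average of functions of single inputs,

$$\mathbb E\,\mathbf 1_{\Omega^c}(1+\hat T)\lesssim e^{-\log^2N}.$$

We have $\hat S\lesssim1/\Lambda$ and $\mathbb E[\sum\xi_{ij}^2\mid u_{1:N}]\le\sigma^2$. Also $\hat\mu_i^{-\beta'}w_j'\le N/\Lambda$ wherever $h_{ij}\ne0$. So the conditional mean of the right side of (10) is at most $N^{O(1)}(1+\hat T)$. Thus $\Omega^c$ contributes $O(N^{-2})$. ∎

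**Lemma 8.** Let $n=\lfloor N/4\rfloor$ and $\Lambda=N^{-1/\alpha}$. If (1) is symmetric in the observations, its bagged version $\bar{\mathcal A}$ has risk $\lesssim\mathbb E\mathcal E+N^{-c}$.

*Proof.* Take $\lambda=\Lambda$. By (6), (7) and (9), it suffices to show $\mathbb E\|\bar{\mathcal A}-\mathcal A_\Lambda\|^2_{\beta',\gamma'}\lesssim\mathbb E\hat{\mathcal L}$.

For a subsample $S$ put $F_S=\hat{\mathcal A}_S-\mathcal A_\Lambda$. The left side is the average of $\mathbb E\langle F_S,F_{S'}\rangle_{\beta',\gamma'}$ over all pairs $S,S'$. Let $\mathbb E'$ denote expectation given the observations in $S\cap S'$. Under this conditioning $F_S$ and $F_{S'}$ are i.i.d., so

$$\mathbb E\langle F_S,F_{S'}\rangle_{\beta',\gamma'}=\mathbb E\|\mathbb E'F_S\|^2_{\beta',\gamma'}.$$

Suppose $|S\cap S'|\le n/2$. Then $\hat C_S+\lambda\succeq\frac12(\hat C_{S\setminus S'}+\lambda)$, and Lemma 9 gives $\mathbb E'(\hat C_S+\lambda)^{-1}\preceq K(C+\lambda)^{-1}$ for a constant $K\ge1$.

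Put $G=(C+\lambda)^{1-\beta'}$ and $\hat G=(\hat C_S+\lambda)^{1-\beta'}$. Operator concavity and monotonicity give $\mathbb E'\hat G^{-1}\preceq KG^{-1}$. For $y=F_S^*f_j$ and $\bar y=\mathbb E'y$, Cauchy–Schwarz yields

$$\langle\bar y,G\bar y\rangle=\mathbb E'\langle\hat G^{-1/2}G\bar y,\hat G^{1/2}y\rangle\le\big(K\langle\bar y,G\bar y\rangle\big)^{1/2}\big(\mathbb E'\langle y,\hat Gy\rangle\big)^{1/2}.$$

Thus $\langle\bar y,G\bar y\rangle\le K\,\mathbb E'\langle y,\hat Gy\rangle$. Multiplying by $w_j'$ and summing gives $\mathbb E\|\mathbb E'F_S\|^2_{\beta',\gamma'}\le K\,\mathbb E\hat{\mathcal L}$.

For a uniformly chosen pair, $|S\cap S'|$ is hypergeometric with mean at most $n/4$. By Hoeffding's inequality [12], it exceeds $n/2$ with probability at most $e^{-n/8}$. For those pairs (10) suffices. ∎

By (10), using $\lceil N^{1/\alpha}\rceil$ independent random subsamples adds only $O(\mathbb E\hat{\mathcal L})$ to the risk.

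### B.3 Bias and variance

Let $\hat\Phi$ be $\Phi$ with $\hat\mu_i$ in place of $\mu_i$. The weights of $\hat{\mathcal A}_t$ satisfy

$$(1-h_{ij})^2\hat\mu_i^{-\beta'}w_j'\le t\,\hat\mu_i^{-\beta}w_j.$$

Given the inputs, $\xi_{ij}$ is centred with variance at most $\langle Vf_j,f_j\rangle/n$. With (8), this gives

$$\mathbb E[\mathcal E\mid u_{1:n}]\le\Big(\sqrt{t\hat S}+\sqrt{\Lambda^d\hat T}\Big)^2+\frac1n\sum_j\langle Vf_j,f_j\rangle\,w_j'\,\hat\Phi(tw_j^b).\tag{11}$$

**Proof of Theorem 2.** Put $W(t)=\max_jw_j'\Phi(tw_j^b)$. With $z_j=tw_j^b$,

$$t^\nu W(t)=\max_jw_j^{1-b/\eta}z_j^\nu\Phi(z_j).$$

If $b\le a$, this is at most $\kappa$. If $a<b$, the factor $w_j^{1-b/\eta}$ is at most $1$ and tends to $0$ as $j\to\infty$. The function $z^\nu\Phi(z)$ is bounded and tends to $\kappa$ as $z\to0$. In both cases $\limsup_{t\to0}t^\nu W(t)\le\kappa$.

Take $t=t_N$, and take $\Lambda,\lambda$ as in Lemma 7. Since $\eta<c$, we have $\Lambda^d=o(t)$. A nonzero weight requires $w_j^b\le\bar\mu^d/t$, hence $w_j'\lesssim t^{-\nu}=o(N)$. So Lemma 7 applies.

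By (7), the first term of (11) has mean at most $(1+o(1))B^2t$. On $\Omega$, we have $\hat\Phi(z)\le\varsigma\,\Phi(z/\varsigma)$ for all $z\ge t$, with a deterministic $\varsigma=1+o(1)$. On that event the second term is at most

$$\varsigma\sigma^2W(t/\varsigma)/N\le(1+o(1))\sigma^2\kappa t^{-\nu}/N.$$

By (4), the two bounds add up to $(1+o(1))\mathcal P_N$. ∎

**Proof of Theorem 3.** Here $t\ge\Lambda^d$ for $\Lambda=N^{-1/\alpha}$. By (5), $\mathbb E\hat\Phi(z)\lesssim z^{-(\beta'+p)/d}$. Also $\hat\Phi(z)=0$ for $z\ge\bar\mu^d$. Therefore $\mathbb E\hat\Phi(z)\lesssim z^{-\nu}$ for all $z>0$.

Since $w_j'w_j^{-b\nu}\le1$, (11) gives $\mathbb E\mathcal E\lesssim t+t^{-\nu}/N$. This is $O(t)$ because $t\ge N^{-\eta}$. Lemma 8 finishes the proof. ∎

## Appendix C. Proofs for the Multilevel Algorithm

### C.1 Noise on one level

Condition on the inputs. Let $I$ be a set of indices with $\hat\mu_i>x$, and put $\|\xi_I\|^2=\sum_{i\in I}\sum_j\xi_{ij}^2$. Then

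$$\chi:=\max_k\frac1n\sum_{i\in I}\phi_i(k)^2\le\min\{1,\bar\mu/(nx)\}.$$

The array $\xi_I$ is a sum of independent centred terms, the $k$th of norm at most $\sqrt{\chi/n}\,\|\varepsilon_k\|$. By orthonormality, $\mathbb E\|\xi_I\|^2\le\sigma^2|I|/n$, and every unit linear functional of $\xi_I$ has variance at most $\sigma^2/n$. The $\psi_1$-norm of $\max_k\|\varepsilon_k\|$ is $O(R\log N)$. Fact 11 gives, for $y>0$,

$$\mathbb P\Big(\|\xi_I\|>2\sigma\sqrt{|I|/n}+y\Big)\le\exp\Big(-\frac{ny^2}{2(1+\delta)\sigma^2}\Big)+3\exp\Big(-\frac{y\sqrt n}{K_\delta R\sqrt\chi\log N}\Big).\tag{12}$$

Bessel's inequality gives $\|\xi_I\|^2\le\frac1n\sum_k\|\varepsilon_k\|^2$, so $\mathbb E\|\xi_I\|^4\lesssim1$.

### C.2 Proof of Theorem 5

We bound $\mathbb E\mathcal E$ for any $n\asymp N$ and $N^{-1/\alpha}\le\Lambda\le1$. Only the $O(\log N)$ levels with $x_l<\bar\mu$ can be nonempty.

Fix a level. Let $g_j,\xi_j,Y_j$ be the vectors indexed by $i\in I_l$. Put

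$$U_l=\sum_jw_j\|g_j\|^2,\qquad E_l=\sum_{j\le\hat J_l}w_j'\|\xi_j\|^2+\sum_{j>\hat J_l}w_j'\|g_j\|^2,$$

so that $\mathcal E\le\sum_lx_l^{-\beta'}E_l$.

**One level.** Suppose first that $\|\xi_{I_l}\|\le\Delta_l$.

- The modes $j>J_N$ have $w_j>N$ and contribute at most $N^{-b}U_l$.
- By (2), $\sum_{\hat J_l<j\le J_N}\|g_j\|^2\le9\Delta_l^2$. By Hölder's inequality these modes contribute at most $9\min\{U_l,U_l^{1-b}\Delta_l^{2b}\}$.
- If $\hat J_l\ge1$, minimality gives $\sum_{j\ge\hat J_l}\|g_j\|^2>\Delta_l^2$. Hence $w_{\hat J_l}\Delta_l^2\le U_l$. The retained modes therefore contribute at most $w_{\hat J_l}^{1-b}\Delta_l^2\le\min\{U_l,U_l^{1-b}\Delta_l^{2b}\}$.

On the complementary event, $E_l\le N\|\xi_{I_l}\|^2+U_l$. For large $D$, (12) with $\delta=1$ and $y=\Delta_l/2$ bounds the probability of this event by $4N^{-4-2/\alpha}$. Cauchy–Schwarz now gives

$$\mathbb E[E_l\mid u_{1:n}]\lesssim\min\{U_l,U_l^{1-b}\Delta_l^{2b}\}+N^{-b}U_l+N^{-1-1/\alpha}.\tag{13}$$

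**Summing the levels.** Put $q_l=x_l^{-\beta}\mathbb EU_l$. By (7) and (8), $\sum_lq_l\lesssim\|\mathcal A_0\|^2_{\beta,\gamma}$. By (5) and the bound $\chi_l\le(\bar\mu/(nx_l))^p$,

$$\mathbb E\Delta_l^2\lesssim(x_l^{-p}+\log N)/N.$$

The minimum in (13) is concave in $(U_l,\Delta_l^2)$, and $\sum_lx_l^{-\beta'}\lesssim N^{1/\alpha}$. With $\omega=(\beta+p)(a-b)$, Jensen's inequality gives

$$\mathbb E\mathcal E\lesssim\sum_l\min\Big\{x_l^dq_l,\ q_l^{1-b}N^{-b}\big(x_l^\omega+x_l^{\omega+pb}\log^bN\big)\Big\}+N^{-b}\|\mathcal A_0\|_{\beta,\gamma}^2+N^{-1}.\tag{14}$$

If $a>b$, the second entry sums geometrically to $O((\log N/N)^b)$.

If $a=b$, the same bound holds. The term with $x_l^{pb}$ is still geometric, and $\sum_lq_l^{1-b}\lesssim\log^bN$ by Hölder's inequality.

If $a<b$, split the sum at $x^\circ=N^{-1/(\beta+p)}$. Below $x^\circ$, the first entry sums to $O(N^{-a})$. Above it, the second entry sums to at most a constant times

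$$N^{-a}+(\log N)^{1+b}\max\{N^{-b},N^{-a}(x^\circ)^{pb}\}\lesssim N^{-a}.$$

Thus $\mathbb E\mathcal E\lesssim N^{-a}+(\log N/N)^b$ in all cases. Lemma 8 finishes the proof. ∎

### C.3 Proof of Theorem 6(i)

Fix an admissible $P_K$ and $\delta\in(0,1)$. Put

$$\theta^2=2(1-\delta)(s-b)\sigma^2\log N/N,$$

and let $j$ be the largest index with $\mu_1^{-\beta}w_j\theta^2\le B^2$. Take the noise $\sigma\zeta f_j$, with $\zeta$ standard normal.

Let $\mathbb P_0$ and $\mathbb P_1$ correspond to the operators $0$ and $\theta\mu_1^{-1/2}f_j\otimes e_1$. Both models lie in $\mathfrak M_0$, because $\theta\to0$ and $u$ is bounded. Put $\ell=\mu_1^{-\beta'}w_j'$. Since $w_{j+1}/w_j\to1$, we have $\ell\theta^2\sim(1-\delta)^b\mathcal Q_N$.

Let $T=\sqrt{\mu_1}\langle\hat{\mathcal A}e_1,f_j\rangle$. The two losses are at least $\ell T^2$ and $\ell(T-\theta)^2$. The hypothesis and Markov's inequality give

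$$\mathbb P_0(|T|>\delta\theta)\le N^{-(s-b)+o(1)}.$$

Put $\psi_k=\langle u_k,e_1\rangle/\sqrt{\mu_1}$. Under $\mathbb P_1$,

$$\log\frac{d\mathbb P_1}{d\mathbb P_0}=\frac{\theta^2}{2\sigma^2}\sum_k\psi_k^2+\frac\theta\sigma\sum_k\psi_k\zeta_k=(1-\delta+o_P(1))(s-b)\log N .$$

Therefore

$$\mathbb P_1(|T|>\delta\theta)\le N^{(1-\delta/2)(s-b)}\,\mathbb P_0(|T|>\delta\theta)+o(1)\to0.$$

The risk under $\mathbb P_1$ is then at least $(1-o(1))(1-\delta)^{2+b}\mathcal Q_N$. Let $\delta\to0$. ∎

### C.4 Proof of Theorem 6(ii)

**The estimator.** Use (1) without bagging, with $n,\Lambda,\lambda$ as in Lemma 7. Let $x_*$ be the smallest $x_l$ that is at least $1/\log\log N$. On the levels with $x_l<x_*$, use rule (2).

Merge the other levels into $I_*=\{i:\hat\mu_i>x_*\}$, and let $Y_j,g_j,\xi_j$ now denote vectors indexed by $I_*$. Put

$$\tau_j=\max\big\{\log(w_j'N^{s-1}),\sqrt{\log N}\big\},\qquad\Gamma_j=(1+\delta)^3\sigma\sqrt{2\tau_j/N}.$$

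Let $\hat J$ be the largest $j\le J_N$ with $\sum_{j\le j'\le J_N}\|Y_{j'}\|^2>\Gamma_j^2$, or $0$ if there is none. On $I_*$ set $h_{ij}=\mathbf 1\{j\le\hat J\}$.

By Lemma 7 it suffices to bound $\mathbb E\mathbf 1_\Omega\mathcal E$, since $\Lambda^d=o(\mathcal Q_N)$ when $b<c$.

**The levels below $x_*$.** Since $a>b$, (14) restricted to these levels gives $O(x_*^\omega(\log N/N)^b+N^{-b})=o(\mathcal Q_N)$. At $\mathcal A_0=0$ it gives $O(1/N)$.

**Retained modes on $I_*$.** When $\hat J\ge1$, they contribute at most $x_*^{-1}w_{\hat J}'\|\xi_{I_*}\|^2$. We have $|I_*|\le\bar\mu/x_*$, so

$$\mathbb E[\|\xi_{I_*}\|^2\mid u_{1:N}]\lesssim(\log\log N)/N.$$

Put $\hat\tau=N\|\xi_{I_*}\|^2/(2(1+\delta)^4\sigma^2)$. Applying (12) with $y=(1+\delta)\sigma\sqrt{2\tau/N}$ gives

$$\mathbb P(\hat\tau>\tau)\le e^{-(1+\delta)\tau}+3e^{-N^{1/3}}\qquad(\tau\ge\sqrt{\log N}).\tag{15}$$

Suppose $\hat\tau\le\tau_{\hat J}$. Then $\|\xi_{I_*}\|\le\Gamma_{\hat J}/(1+\delta)$, so $\sum_{j\ge\hat J}\|g_j\|^2\gtrsim1/N$. Hence $w_{\hat J}\lesssim N|g|^2_{\beta,\gamma}$. The mean contribution of this case is $O((\log\log N)^2N^{-b})=o(\mathcal Q_N)$. The case cannot occur when $\mathcal A_0=0$.

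Suppose $\hat\tau>\tau_{\hat J}$. Then $w_{\hat J}'\le N^{1-s}\min\{N,e^{\hat\tau}\}$, and the contribution is at most a constant times

$$x_*^{-1}N^{-s}\,\hat\tau\min\{N,e^{\hat\tau}\}\,\mathbf 1\{\hat\tau>\sqrt{\log N}\}.$$

On $\{\hat\tau\le6\log N\}$, sum (15) over unit intervals to bound the mean by $O(x_*^{-1}N^{-s}e^{-\delta\sqrt{\log N}/2})$. On the complement, use Cauchy–Schwarz with $\mathbb E\hat\tau^2\lesssim N^2$ and (15) to get $O(x_*^{-1}N^{-s-1})$. Both bounds are $o(N^{-s})$.

Discarded modes contribute nothing when $\mathcal A_0=0$, so the first claim is proved.

**Discarded modes on $I_*$.** Those with $w_j>N$, which include all $j>J_N$, contribute $O(N^{-b})$ in mean.

Let $\mathcal J=\{j>\hat J:w_j\le N\}$. On $\mathcal J$ we have $\tau_j\le(s-b)\log N$. The maximality of $\hat J$ therefore gives

$$\sum_{j\in\mathcal J}\|g_j\|^2\le(\Gamma+\|\xi_{I_*}\|)^2,\qquad\Gamma=(1+\delta)^3\sigma\sqrt{2(s-b)\log N/N}.$$

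Put $U_*=\sum_{i\in I_*}\sum_j\hat\mu_i^{-\beta}w_jg_{ij}^2$. As in (8),

$$\sqrt{U_*}\le\sqrt{\hat S}+\sqrt{(\Lambda/x_*)^\beta\hat T},$$

so $\mathbb EU_*\le(1+o(1))B^2$.

We have $\hat\mu_i^{-\beta'}w_j'=\hat\mu_i^{\,d-b\beta}(\hat\mu_i^{-\beta}w_j)^{1-b}$, and $d-b\beta>0$ because $b<a$. By Hölder's inequality, the modes in $\mathcal J$ contribute at most

$$\hat\mu_1^{\,d-b\beta}\,U_*^{1-b}\,(\Gamma+\|\xi_{I_*}\|)^{2b}.$$

On $\Omega$, $\hat\mu_1\le(1+o(1))\mu_1$. Also $\mathbb E\|\xi_{I_*}\|^2=o(\Gamma^2)$. A second application of Hölder's inequality bounds the mean on $\Omega$ by $((1+\delta)^{6b}+o(1))\mathcal Q_N$. Adding the contributions proves the second claim. ∎

## Appendix D. Auxiliary Results

The next lemma replaces matrix concentration at the scale $N^{-1/\alpha}$. A related trace inequality for $\alpha=1$ appears in [20].

**Lemma 9.** Under Assumption 2, the empirical covariance $\hat C$ of $m$ inputs satisfies, for every $\lambda>0$,

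$$\mathbb E(\hat C+\lambda)^{-1}\preceq\Big(1+\frac{2A_1^2}{\alpha m\lambda^\alpha}\Big)^{1/\alpha}(C+\lambda)^{-1}.$$

*Proof.* Let $H_k=(m\lambda+\sum_{k'\le k}u_{k'}\otimes u_{k'})^{-1}$. Starting from $s_0=0$, define

$$y_k=\frac{s_k}{m\lambda}+\frac1{\mu_1},\qquad\ell_k=\frac{A_1^2y_k^{\alpha-1}}{m\lambda},\qquad s_{k+1}=s_k+\frac1{1+\ell_k},\qquad G_k=m\lambda+s_kC .$$

For $0<\mu\le\mu_1$ and $x\ge0$ we have $\mu^{1-\alpha}/(1+x\mu)\le(x+1/\mu_1)^{\alpha-1}$. So Assumption 2 gives $\langle u,G_k^{-1}u\rangle\le\ell_k$.

We show by induction that $\mathbb EH_k\preceq G_k^{-1}$. For $k=0$ there is equality. Write $u=u_{k+1}$. By the Sherman–Morrison formula,

$$\langle x,H_{k+1}x\rangle=\min_{z\in\mathbb R}\big\{z^2+\langle x-zu,H_k(x-zu)\rangle\big\}.$$

Choose $z=\langle u,G_k^{-1}x\rangle/(1+\ell_k)$, which is independent of $H_k$. Averaging first over $H_k$ and then over $u$ gives

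$$\mathbb EH_{k+1}\preceq G_k^{-1}-\frac{G_k^{-1}CG_k^{-1}}{1+\ell_k}\preceq G_{k+1}^{-1}.$$

It remains to bound $s_m$ from below. The recursion reads

$$1=(s_{k+1}-s_k)+A_1^2y_k^{\alpha-1}(y_{k+1}-y_k).$$

Since $A_1^2\ge\mu_1^\alpha\ge y_k^{-\alpha}$, it follows that $y_{k+1}\le2y_k$. The last term is therefore at most $\frac{2A_1^2}\alpha(y_{k+1}^\alpha-y_k^\alpha)$. Sum over $k<m$ and put $\theta=s_m/m\le1$. By subadditivity of $y\mapsto y^\alpha$,

$$1\le\theta+\frac{2A_1^2}{\alpha m\lambda^\alpha}\theta^\alpha\le\Big(1+\frac{2A_1^2}{\alpha m\lambda^\alpha}\Big)\theta^\alpha .$$

Finally, $\mathbb E(\hat C+\lambda)^{-1}=m\,\mathbb EH_m\preceq(\lambda+\theta C)^{-1}\preceq\theta^{-1}(C+\lambda)^{-1}$. ∎

### D.1 Concentration inequalities

**Fact 10** ([10, Theorem 27]). Let $X_1,\dots,X_n$ be i.i.d. self-adjoint operators with $\|X_k\|_{\rm HS}\le M$ and $\mathbb EX_k^2\preceq\Sigma$, where $\Sigma$ is trace class. Put $g=\log(2e\operatorname{tr}\Sigma/\|\Sigma\|)$. For $\tau\ge1$, with probability at least $1-2e^{-\tau}$,

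$$\Big\|\frac1n\sum_kX_k-\mathbb EX_1\Big\|\le\frac{4\tau Mg}{3n}+\sqrt{\frac{2\tau\|\Sigma\|g}n}.$$

**Fact 11** ([1, Theorem 4], applied to unit linear functionals). Let $X_1,\dots,X_n$ be independent centred vectors in a separable Hilbert space. Put

$$Z=\Big\|\sum_kX_k\Big\|,\qquad\varsigma^2=\sup_{\|x\|\le1}\sum_k\mathbb E\langle X_k,x\rangle^2,\qquad M=\big\|\max_k\|X_k\|\big\|_{\psi_1}.$$

For each $\delta>0$ there is a constant $K_\delta$ such that, for all $y>0$,

$$\mathbb P(Z\ge2\,\mathbb EZ+y)\le\exp\Big(-\frac{y^2}{2(1+\delta)\varsigma^2}\Big)+3\exp\Big(-\frac y{K_\delta M}\Big).$$
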